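# The Skew Correction Controls the Laplace Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew correction is the leading term of the gap between a posterior's mean and its mode. It involves only the $d$ traces of the third derivative of the log posterior, whereas the total variation (TV) error of the Laplace approximation depends on the whole tensor. We show that the first nevertheless controls the second. If the normalized skew correction of a log-concave posterior is at most $\epsilon$ within Hessian distance $R$ of the mode, then the TV error is at most an absolute constant times $\epsilon\log(e+d/\epsilon)+d/R$. No other derivative bound is assumed. The estimate is optimal up to an absolute constant for all $d\ge2$, $R$ and $\epsilon$ for which it is below one. The proof runs the parabolic Monge–Ampère flow from the negative log posterior and rests on dimension-free derivative estimates along this flow.

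## 1 Introduction

Let $\pi\propto e^{-V}$ be a posterior on $\mathbb R^d$ with mode $\hat m$ and mean $m_\pi$, and let $H=\nabla^2V(\hat m)$. Its Laplace approximation is $\hat\gamma=\mathcal N(\hat m,H^{-1})$. Write $T$ for $\nabla^3V(\hat m)$ in coordinates in which $H=I_d$. For $V=nv$ with $n$ large, [Katsevich, 2023a] identified the leading terms of two errors:

$$\mathrm{TV}(\pi,\hat\gamma)\approx\tfrac1{12}\mathbb E|\langle T,Z^{\otimes3}\rangle|,\qquad H^{1/2}(m_\pi-\hat m)\approx L=-\tfrac12\langle T,I_d\rangle .$$

We call $L$ the *skew correction*. In the logistic regression example of that work, both terms have order $d/\sqrt n$. We ask whether there is a general principle behind this agreement: **if the mode needs little correction, must the whole Laplace approximation be accurate?**

At a single point the answer is no, since $T$ can be large and traceless. But the formula for $L$ defines a vector field,

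$$L(x)=-\tfrac12\nabla^2V(x)^{-1/2}\big\langle\nabla^3V(x),\nabla^2V(x)^{-1}\big\rangle=-\tfrac12\nabla^2V(x)^{-1/2}\,\nabla\log\det\nabla^2V(x).\tag{1.1}$$

The vector $L(x)$ is the skew correction of the linear tilt of $\pi$ whose mode is $x$. In an exponential family or a canonical generalized linear model, changing the responses produces such a tilt. So a bound on $L$ over a region says that the mode needs little correction over a range of data sets.

**Dimension dependence: prior work.** The bounds of [Kasprzak et al., 2022, Katsevich, 2023c, Katsevich and Spokoiny, 2025] multiply a dimension, or an effective dimension, by an operator norm of $\nabla^3V$ near the mode. They typically give $d/\sqrt n$. The bound of [Katsevich, 2023b] has the finer leading term $\|T\|_F+\|L\|$, but its remainder is $d^2$ times an operator norm of $\nabla^4V$. The corrected approximations of [Katsevich and Katsevich, 2026] go beyond $d^2\ll n$ using operator norms of still higher derivatives. All these results assume control of the third derivative in every direction.

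By (1.1), our question is also one about the Monge–Ampère equation. When $L\equiv0$ on a geodesic ball, [Calabi, 1958] bounds $\nabla^3V$ at its center. When $L$ is merely bounded, no such pointwise bound holds. The Hessian is then log-Lipschitz [Jian and Wang, 2007], but with constants that depend on $d$ and on the geometry of the solution.

**Main contributions.** We determine the worst-case TV error given only a bound on the skew correction.

**Theorem 1.1** (Informal)**.** *Let $d\ge2$. Among log-concave posteriors with $\|L\|\le\epsilon$ within Hessian distance $R$ of the mode,*

$$\sup\mathrm{TV}(\pi,\hat\gamma)\asymp\min\Big\{1,\ \epsilon\log\Big(e+\frac d\epsilon\Big)+\frac dR\Big\}.$$

Thus when the skew correction is small everywhere, the dimension enters only through a logarithm. When $V=nv$ and the bound holds on a unit neighborhood for $v$, then $R=\sqrt n$, and the rate $d/\sqrt n$ reappears with no model-dependent factor.

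**Organization.** Section 2 states the results. Section 3 gives applications and proves the lower bound. Section 4 derives the upper bound from four lemmas, which are proved in Appendices A–D.

**Notation.** We write $\gamma=\mathcal N(0,I_d)$ and $Z\sim\gamma$. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $V^*$ is the Legendre transform. Derivatives $\nabla^k$ are ordinary partial derivatives. The constants $c,C$ and those hidden in $\lesssim,\asymp$ are absolute. At $\epsilon=0$ we set $\epsilon\log(e+d/\epsilon)=0$.

## 2 Main Result

### 2.1 Assumptions on the potential

**Assumption A1.** The function $V:\mathbb R^d\to(-\infty,\infty]$ is convex. On an open convex set $\Omega$ it is $C^3$ with $\nabla^2V\succ0$, and $\nabla V(\hat m)=0$ for some $\hat m\in\Omega$.

Such a $V$ grows at least linearly, so $\pi$ is well defined. Equip $\Omega$ with the Riemannian metric $\nabla^2V$, and let $\mathcal B_R$ be the open ball of radius $R$ about $\hat m$.

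**Assumption A2.** The closure of $\mathcal B_R$ is a compact subset of $\Omega$. We allow $R=\infty$, meaning that this holds for all finite radii.

**Assumption A3.** $\|L(x)\|\le\epsilon$ for all $x\in\mathcal B_R$.

### 2.2 Results on the approximation error

**Theorem 2.1** (Upper bound)**.** *Under Assumptions A1–A3,*

$$\mathrm{TV}(\pi,\hat\gamma)\lesssim\epsilon\log(e+d/\epsilon)+d/R.$$

**Theorem 2.2** (Lower bound)**.** *For all $d\ge2$, $R\in(0,\infty]$ and $\epsilon\ge0$, some $V$ satisfying A1–A3 has*

$$\mathrm{TV}(\pi,\hat\gamma)\gtrsim\min\{1,\ \epsilon\log(e+d/\epsilon)+d/R\}.$$

Theorem 2.1 is informative only for $R\gg d$, which is much larger than the radius $\sqrt d$ at which $\hat\gamma$ concentrates. Theorem 2.2 shows that this is unavoidable. If the full tensor is controlled as well, the same proof allows $R\gg\sqrt d$ and loses no logarithm.

**Proposition 2.3.** *Assume A1–A3, and suppose the Frobenius norm of $\nabla^3V(x)$ in the metric $\nabla^2V(x)$ is at most $\varphi$ on $\mathcal B_R$. Then $\mathrm{TV}(\pi,\hat\gamma)\lesssim\epsilon+\varphi+d/R^2$.*

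Both $\epsilon$ and $\varphi$ can be taken to be $d$ times the largest operator norm of $\nabla^3V$ on $\mathcal B_R$, in the same metric. So for $V=nv$ and $R\asymp\sqrt n$, the proposition recovers the usual rate. It improves on that rate whenever $\epsilon+\varphi$ is smaller, and it involves no fourth derivative.

## 3 Examples

### 3.1 Two applications

**Exponential families.** Let $\psi$ be the log partition function of a minimal family with sufficient statistic $Y$. A flat prior gives $V(\theta)=n(\psi(\theta)-\bar Y\cdot\theta)$. If $X_\theta$ is the centered and whitened version of $Y$ under $\theta$, then

$$L(\theta)=-\frac{1}{2\sqrt n}\,\mathbb E\big[X_\theta\|X_\theta\|^2\big].$$

Suppose $\|\mathbb E[X_\theta\|X_\theta\|^2]\|\le\sigma$ on a Fisher–Rao ball of radius $r$ about the MLE, relatively compact in the interior of the parameter space. Theorem 2.1 gives

$$\mathrm{TV}(\pi,\hat\gamma)\lesssim n^{-1/2}\big(\sigma\log(e+d\sqrt n/\sigma)+d/r\big),$$

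with no other moment bound.

**Convex cones.** Every open convex cone containing no line carries a canonical barrier $F$ [Cheng and Yau, 1982, Hildebrand, 2014]. It is smooth and self-concordant, its Hessian metric is complete, and

$$\det\nabla^2F=e^{2F},\qquad F(tx)=F(x)-d\log t.$$

The second identity gives $\nabla F^T(\nabla^2F)^{-1}\nabla F=d$. Hence $V(x)=n(F(x)-\nabla F(\hat m)\cdot x)$ has $\|L\|\equiv\sqrt{d/n}$, and

$$\mathrm{TV}(\pi,\hat\gamma)\lesssim\sqrt{d/n}\,\log(e+dn)$$

for every cone, although $F$ is rarely explicit. Self-concordance and the operator norm bounds give only $d/\sqrt n$.

### 3.2 The term $d/R$ is necessary

Both lower bounds use the following inequality, valid when $\hat\gamma=\gamma$:

$$\mathrm{TV}(\pi,\gamma)\ge\tfrac18\,\mathbb E\big[1\wedge|V(Z)-V(-Z)|\,;\ V(\pm Z)<\infty\big].\tag{3.1}$$

To see it, let $\ell=d\pi/d\gamma$, so that $4\,\mathrm{TV}=\mathbb E[|\ell(Z)-1|+|\ell(-Z)-1|]$. If one of $\ell(\pm z)$ is below $1/2$, the integrand is at least $1/2$. Otherwise it is at least $\frac12|\log\ell(z)-\log\ell(-z)|$.

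Let $k=\lfloor d/2\rfloor$. We work in $\mathbb R^{2k}$ and append a standard Gaussian coordinate if $d$ is odd.

Choose a symmetric 3-tensor $A$ on $\mathbb R^k$ with $\|A\|\le1$ and $\|A\|_F\gtrsim k$. A rescaled symmetric Gaussian tensor works: before rescaling, its Frobenius norm has order $k^{3/2}$ and, by a net argument, its operator norm is $O(\sqrt k)$. With $M(x)=I_k+A[x]$, define

$$v(x,y)=\tfrac12\|x\|^2+\tfrac16A[x,x,x]+\tfrac12y^TM(x)^{-1}y,\qquad\|(x,y)\|<\tfrac12 .$$

Potentials of this kind are known in special Kähler geometry; compare [Baues and Cortés, 2001]. With $\zeta=M^{-1}y$, the second derivative of $v$ in direction $(a,b)$ is

$$a^TMa+(b-A[a]\zeta)^TM^{-1}(b-A[a]\zeta).$$

Therefore $\det\nabla^2v\equiv1$. Since $\frac12I\preceq M\preceq\frac32I$ and $\|\zeta\|\le1$, we also have $\nabla^2v\succeq I/6$.

Let $V(z)=nv(z/\sqrt n)$, extended by $+\infty$. It satisfies A1–A3 with $\epsilon=0$ and any $R\le\sqrt n/10$, and $\hat\gamma=\gamma$. On its domain,

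$$V(z)-V(-z)=n^{-1/2}p(z)+O(n^{-3/2}\|z\|^5),\qquad p(x,y)=\tfrac13A[x,x,x]-A[x,y,y].$$

Conditioning on $x$ gives $\mathbb E\,p(Z)^2\ge2\|A\|_F^2\gtrsim d^2$. By hypercontractivity and the Paley–Zygmund inequality, the event $\{|p(Z)|\ge cd,\ \|Z\|\le C\sqrt d\}$ has probability at least $c$. If $n\ge C'd^2$, this event lies in the domain, and on it the remainder is at most half the main term. So (3.1) gives $\mathrm{TV}\gtrsim d/\sqrt n$. Taking $n=\max(100R^2,C'd^2)$ yields $\mathrm{TV}\gtrsim1\wedge d/R$.

### 3.3 The logarithm is necessary

We adapt the classical counterexample to the endpoint Schauder estimate. On $\mathbb R^2$, with $r=\|x\|$ and $M\ge2$, let

$$P(x)=x_1^3-3x_1x_2^2,\qquad\lambda(x)=\frac12\log\frac{M^2+r^2}{1+r^2}=\int_1^M\frac{s\,ds}{s^2+r^2},\qquad w=P\lambda .$$

Put $h=\log(1+M^2/r^2)$. Then $0\le\lambda\le h$, and the integral shows that $\|\nabla^j\lambda\|\lesssim r^{-j}(1\wedge M^2/r^2)$ for $j=1,2,3$. Hence

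$$\|\nabla^2w\|\lesssim rh\lesssim M,\qquad\|\nabla^2w\|\,\|\nabla^3w\|\lesssim rh^2\lesssim M,\qquad\|\nabla\Delta w\|\lesssim1 .$$

The last bound holds because $P$ is harmonic, so every term of $\nabla\Delta w$ contains a derivative of $\lambda$.

Let $v=\|x\|^2/2+aw$ and $M=c/a$, with $c$ small. Then $\|\nabla^2v-I\|\le1/2$ and $\|\nabla\log\det\nabla^2v\|\lesssim a+a^2M\lesssim a$ everywhere. Let $V$ be the sum of $k$ copies of $v$ in separate variables. It satisfies A1 and A2 with $R=\infty$, and $\hat\gamma=\gamma$ and $\|L\|\lesssim a\sqrt k$.

Now $V(Z)-V(-Z)=2a\sum_{j\le k}w(Z^{(j)})$, where the $Z^{(j)}$ are independent planar Gaussians. We have $\lambda\le\log M$ everywhere and $\lambda\gtrsim\log M$ on the unit disc. So the summands are symmetric, with variance $\gtrsim\log^2M$ and fourth moment $\lesssim\log^4M$. Paley–Zygmund and (3.1) give

$$\mathrm{TV}\gtrsim1\wedge(a\sqrt k\log M).$$

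For $0<\epsilon\le1$, take $a=c'\epsilon/\sqrt k$ with $c'$ small. Then A3 holds and $M\ge e+\sqrt d/\epsilon$, so $\mathrm{TV}\gtrsim1\wedge\epsilon\log(e+d/\epsilon)$. For $\epsilon>1$, use the example with $\epsilon=1$. Together with Section 3.2, this proves Theorem 2.2. ∎

## 4 Proof overview

We deform $V$ by a flow with two properties. First, after time $t$ the third derivative has Frobenius norm at most $\sqrt{2d/t}$, whatever $V$ was. Second, if the skew correction is at most $\epsilon$, this norm changes by only $O(\epsilon)$ each time $t$ doubles. Going back from $t=d/\epsilon^2$ to $t=1$ then costs $\epsilon\log(d/\epsilon)$.

### 4.1 Normalization and the flow

Everything is affine invariant, so assume $\hat m=0$, $V(0)=0$ and $\nabla^2V(0)=I_d$. It suffices to treat finite $R$.

**Lemma 4.1.** *In proving Theorem 2.1 and Proposition 2.3, we may assume $V\in C^\infty(\Omega)$. In that case there is a smooth $u:[0,\infty)\times\mathbb R^d\to\mathbb R$ with $\nabla^2u\succ0$ and*

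$$\partial_tu=\Phi:=\log\det\nabla^2u,$$

*such that $u(0,\cdot)=V$ near the closed convex hull of $\mathcal B_R$, and $u-2\|x\|^2$ is periodic in $x$. That convex hull lies in the interior of a period cell.*

From now on $g=\nabla^2u$ and $T=\nabla^3u$. For a tensor $A$ at $(t,x)$, we use two norms, both computed in linear coordinates in which $g(t,x)=I_d$:

- $|A|$ is the Frobenius norm.
- $\|A\|_*$ is the largest operator norm of a matrix obtained by splitting the slots of $A$ into two nonempty groups.

Note that $\|A\|_*\le|A|$.

### 4.2 Three estimates

The first estimate makes no use of Assumption A3.

**Lemma 4.2** (Dimension-free smoothing)**.** *For all $t>0$ and all $x$,*

$$\|T\|_*^2\le2/t,\qquad|T|^2\le2d/t,\qquad\|\nabla^ku\|_*\lesssim t^{1-k/2}\quad(k=4,5,6).$$

**Lemma 4.3** (The flow is slow near the mode)**.** *Let $t_1=R^2/(288d)$. On $(0,t_1]\times\mathcal B_{R/2}$,*

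$$|\nabla^k\Phi|\lesssim t^{(1-k)/2}\big(\epsilon+\sqrt{dt}/R^2\big)\qquad(k=1,2,3,4).$$

*In the setting of Proposition 2.3, also $|T|\lesssim\varphi+\sqrt{dt}/R^2$ there.*

**Lemma 4.4** ($V$ and $V^*$ are nearly quadratic)**.** *Let $\eta$ be below a small absolute constant. Suppose $d/R^2\le\eta$, and that on $(0,1]\times\mathcal B_{R/2}$,*

$$|T|\lesssim\eta\log(e/t),\qquad|\nabla^k\Phi|\lesssim\eta\,t^{(1-k)/2}\quad(k=1,2,3,4).\tag{4.1}$$

*Then for some $b\in\mathbb R$, the functions $\rho=V-\frac12\|\cdot\|^2-b$ and $\tilde\rho=V^*-\frac12\|\cdot\|^2+b$ satisfy*

$$\mathbb E[1\wedge|\rho(Z)|]+\mathbb E[1\wedge|\tilde\rho(Z)|]\lesssim\eta .$$

### 4.3 Finishing the proof of Theorem 2.1 and Proposition 2.3

For the theorem, replace $R$ by $R\wedge(d/\epsilon)$. This changes the claimed bound by at most a factor of 2. Let $\eta$ denote that bound, which we may assume is small. Then $d/R^2\le\eta$ and $t_1\ge1$, and $t_1\le(e+d/\epsilon)^2$ if $\epsilon>0$.

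In coordinates with $g=I_d$, let $Q_{ab}=\sum_{ij}T_{aij}T_{bij}$, so that $|Q|\le\|T\|_*|T|$. At a fixed $x$ we have $\partial_tg=\nabla^2\Phi$ and $\partial_tT=\nabla^3\Phi$. Therefore

$$\partial_t|T|^2=2\langle T,\nabla^3\Phi\rangle-3\langle Q,\nabla^2\Phi\rangle .$$

By Lemmas 4.2 and 4.3, for $x\in\mathcal B_{R/2}$ and almost every $t\le t_1$,

$$\big|\partial_t|T|\big|\le|\nabla^3\Phi|+\tfrac32\|T\|_*|\nabla^2\Phi|\lesssim t^{-1}\big(\epsilon+\sqrt{dt}/R^2\big).$$

Integrate backward from $t_1$, where $|T|\le\sqrt{2d/t_1}=24d/R$. For $t\le1$ this gives

$$|T|\lesssim d/R+\epsilon\log(t_1/t)\lesssim\eta\log(e/t).$$

So (4.1) holds. For the proposition, take $\eta=\epsilon+\varphi+d/R^2$, again assumed small. Then (4.1) follows directly from Lemma 4.3.

In both cases Lemma 4.4 applies. It describes $V$ only where $\gamma$ has mass, so we still need an upper bound on $\int e^{-V}$. We use the functional Santaló inequality [Artstein-Avidan et al., 2004]: if $0<\int e^{-V}<\infty$, there is $z_0\in\mathbb R^d$ with

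$$\int e^{-V(x)}dx\int e^{z_0\cdot y-V^*(y)}dy\le(2\pi)^d.$$

The set $G=\{y:|\tilde\rho(y)|\vee|\tilde\rho(-y)|\le1\}$ is symmetric, and $\gamma(G^c)\lesssim\eta$. Jensen's inequality on $G$ gives

$$(2\pi)^{-d/2}\int e^{z_0\cdot y-V^*(y)}dy\ge e^b\int_Ge^{z_0\cdot y-\tilde\rho(y)}d\gamma(y)\ge e^{b-C\eta}.$$

Thus $\int e^{-V}\le(2\pi)^{d/2}e^{-b+C\eta}$, which means $d\pi/d\gamma\ge e^{-\rho-C\eta}$. Finally,

$$\mathrm{TV}(\pi,\gamma)=\int\Big(1-\frac{d\pi}{d\gamma}\Big)_+d\gamma\le\mathbb E[1\wedge|\rho(Z)|]+C\eta\lesssim\eta.\qquad∎$$

## A Proof of Lemma 4.1

**Smoothing.** Convolve $V$ with a symmetric mollifier of radius $h$. The result $V_h$ is convex and at least $V$. It converges to $V$ almost everywhere and in $C^3_{\rm loc}(\Omega)$. Hence the corresponding posteriors and Laplace approximations converge in TV. For small $h$, the ball of radius $R/2$ for $V_h$ lies in $\mathcal B_R$, and the assumptions hold on it with $\epsilon+o(1)$ and $\varphi+o(1)$. So the smooth case implies the general one.

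**Extension.** Let $\chi$ be smooth, convex and even, with $\chi(s)=|s|$ for $|s|\ge1$. The regularized maximum $\mathcal M(f,h)=\frac12(f+h+\chi(f-h))$ has a positive definite Hessian whenever $f$ and $h$ do.

Let $K$ be the closed convex hull of $\mathcal B_R$ and $K_r$ its closed Euclidean $r$-neighborhood. Fix $r$ with $K_{4r}\subset\Omega$. Let $\kappa$ be the Euclidean distance to $K_r$, mollified at radius $r$. It is smooth and convex, vanishes on $K$, is at least $r$ outside $K_{2r}$, and grows linearly.

Choose $b$ and then $a$ so large that $q=a\kappa+\|x\|^2-b$ is below $V-1$ on $K$ and above $V+1$ on $K_{4r}\setminus K_{2r}$. Set $V_1=\mathcal M(V,q)$ on $K_{4r}$ and $V_1=q$ elsewhere. For large $b'$, the function $\mathcal M(V_1,2\|x\|^2-b')$ equals $V$ near $K$ and is a compactly supported perturbation of $2\|x\|^2-b'$. Repeating this perturbation with a large period $\ell$ defines $u_0$.

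**Existence of the flow.** We use the following theorem of [Cao, 1985]; see [Puechmorel and Tô, 2020] for its real version. On a compact Kähler manifold with metric $\omega_{i\bar j}$, for any smooth $F$, the equation

$$\partial_tw=\log\det(\omega_{i\bar j}+w_{i\bar j})-\log\det\omega_{i\bar j}+F,\qquad w(0)=0,$$

has a unique smooth solution for all $t\ge0$ with $\omega_{i\bar j}+w_{i\bar j}\succ0$.

Apply it on $\mathbb C^d/(\ell\mathbb Z^d+i\mathbb Z^d)$ with $\omega=\frac14\nabla^2u_0(\operatorname{Re}z)$ and $F=\log\det\nabla^2u_0(\operatorname{Re}z)$. By uniqueness, $w$ depends only on $\operatorname{Re}z$. Take $u=u_0+w$. ∎

## B Proof of Lemma 4.2

The third derivative computation below is a parabolic form of those in [Calabi, 1958, Calabi, 1972]; see also [Kolesnikov, 2012]. For higher derivatives we use Bernstein's method, as in [Shi, 1989]. We apply it in the norm $\|\cdot\|_*$, which removes the dependence on $d$.

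### B.1 Contractions

**Lemma B.1.** *Let $A*B$ be obtained by contracting one or more slots of $A$ with slots of $B$, leaving at least one slot of $A$ free. Then $|A*B|\le\|A\|_*|B|$. If a slot of $B$ is also left free, then $\|A*B\|_*\le\|A\|_*\|B\|_*$.*

*Proof.* For the first claim, view $A$ as a linear map from its contracted slots to its free slots.

For the second, split the free slots into nonempty sets $I$ and $O$. Some free slot of $A$ and some free slot of $B$ lie in different sets. After transposing if necessary, $A$ has a slot in $I$ and $B$ has one in $O$. Let $S$ be the set of contracted slots. View $A$ as a map $I_A\to O_A\cup S$ and $B$ as a map $S\cup I_B\to O_B$. All four groups are nonempty, and the matrix of $A*B$ is $(\mathrm{Id}\otimes B)(A\otimes\mathrm{Id})$. ∎

### B.2 Evolution equations

Let $\Box=\partial_t-\sum g^{ab}\partial_a\partial_b$. Differentiating the flow shows that $\Box\Phi=0$ and $\Box\,\partial_iu=0$.

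Fix a space-time point and linear coordinates with $g=I_d$ there. The formulas below hold at that point. Write $g_J=\partial_Jg$. Differentiating $\log\det g$ and $g^{-1}$ gives, for any $f$ with $\Box f=0$,

$$\Box\,\partial_Iu=\sum(-1)^{m-1}\operatorname{tr}(g_{I_1}\cdots g_{I_m}),\tag{B.1}$$

$$\Box\,\partial_If=\sum(-1)^m\operatorname{tr}(g_{I_1}\cdots g_{I_m}\nabla^2\partial_{I_0}f).\tag{B.2}$$

The first sum is over partitions of the index list $I$ into $m\ge2$ nonempty blocks, ordered up to cyclic shifts. The second is over ordered partitions with $m\ge1$ in which only $I_0$ may be empty.

Let $T_a=\partial_ag$ and $Q=\sum_aT_a^2$. Then $\Box g=-Q$, $\|Q\|=\|T\|_*^2$ and $\operatorname{tr}Q=|T|^2$. The expansion

$$g^{-1/2}=I-\tfrac12(g-I)+\tfrac38(g-I)^2+\cdots$$

gives $\partial_ag^{-1/2}=-T_a/2$ and $\Box g^{-1/2}=-Q/4$.

For a tensor field $A$, let $\hat A$ be $A$ with $g^{-1/2}$ applied in every slot. Euclidean norms of $\hat A$ then equal $g$-norms of $A$ at all points. For a matrix $M$, let $M\circ A$ be the sum, over the slots of $A$, of $M$ applied in that slot. The product rule gives

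$$D_aA:=\partial_a\hat A=\partial_aA-\tfrac12T_a\circ A,\tag{B.3}$$

$$\mathcal DA:=\Box\hat A=\Box A+\sum_aT_a\circ\partial_aA-\tfrac14\sum_aT_a\circ(T_a\circ A).\tag{B.4}$$

If a constant tensor $\xi$ is inserted in some of the slots, possibly none, then

$$\Box\|\hat A[\xi]\|_F^2=2\langle A[\xi],\mathcal DA[\xi]\rangle-2|DA[\xi]|^2.\tag{B.5}$$

We use the maximum principle in the following form. Let $m(t)$ be the maximum, over $x$ and over $\|\xi\|_F=1$, of a time-weighted sum $G$ of such squared norms. It does not depend on the linear coordinates, and by periodicity it is attained and continuous. At a maximizer the spatial Hessian of $G$ is nonpositive. So the upper left Dini derivative of $m$, written $m'$, is at most $\Box G$ there.

### B.3 The third derivative

Take $A=\nabla^ku$ with $k\ge3$. The terms of (B.1) having two blocks, one of them a singleton, add up to $-\sum_aT_a\circ\partial_aA$. They therefore cancel in (B.4).

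For $k=3$, put $K_{ijl}=\operatorname{tr}(T_iT_jT_l)$. What remains is

$$\mathcal DT=2K-\tfrac14(Q\circ T+6K)=\tfrac12K-\tfrac14Q\circ T.$$

For a unit vector $e$, write $T_e=T[e]$. Then

$$\langle T_e,K[e]\rangle=\sum_c\operatorname{tr}\big((T_eT_c)^2\big)\le\operatorname{tr}(QT_e^2),\qquad\langle T_e,(Q\circ T)[e]\rangle=\|Qe\|^2+2\operatorname{tr}(QT_e^2).$$

By (B.5), $\Box\|\hat T[e]\|_F^2\le-\frac12\|Qe\|^2$. So $m(t)=\max_x\|Q\|$ satisfies $m'\le-m^2/2$, which gives $m\le2/t$ and $|T|^2\le2d/t$. Summing over an orthonormal basis also gives

$$\Box|T|^2\le-\tfrac12\operatorname{tr}Q^2\le-|T|^4/(2d).\tag{B.6}$$

### B.4 Higher derivatives

Let $M_k(t)=\max_x\|\nabla^ku\|_*$. Apply Lemma B.1 one factor at a time to the terms that survive the cancellation. For $3\le k\le6$,

$$\|\mathcal D\nabla^ku\|_*\lesssim\sum_{\substack{i_1+\dots+i_m=k\\1\le i_j\le k-2}}\ \prod_jM_{i_j+2}.\tag{B.7}$$

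Let $k\in\{3,4,5\}$, and assume $M_j\lesssim t^{1-j/2}$ for $3\le j\le k$. Fix $t_*$ and set

$$N=1\vee\sup_{t\le t_*}t^{(k-1)/2}M_{k+1}(t),$$

which is finite by smoothness. We show that $N\lesssim1$.

Fix $t\le t_*$ and $0<\tau\le t/2$, and let $A=\nabla^ku$. In (B.7) at order $k+1$, the factor $M_{k+1}$ occurs at most twice in each product. So on $[t-\tau,t]$,

$$\|A\|_*\lesssim a:=t^{1-k/2},\qquad\|\mathcal DA\|_*\lesssim a/t,\qquad\|\mathcal D\nabla A\|_*\lesssim N^2a/t^{3/2}.$$

By (B.3), also $\|DA-\nabla A\|_*\lesssim a/\sqrt t$.

Since $\nabla A$ is symmetric, $\|\nabla A\|_*$ is the maximum of $|\nabla A[\xi]|$ over unit tensors $\xi$ of order $p$, where $1\le p\le(k+1)/2\le k-1$. We may insert $\xi$ into slots of $A$. Fix $p$, let $s\in[0,\tau]$ be the time elapsed since $t-\tau$, and put

$$G=\|\hat A[\xi]\|_F^2+s\,\|\widehat{\nabla A}[\xi]\|_F^2 .$$

Use (B.5) and the inequality $|\nabla A[\xi]|^2-2|DA[\xi]|^2\le2|(\nabla A-DA)[\xi]|^2$. The maximum $m$ of $G$ then satisfies

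$$m'\lesssim a^2/t+\sqrt m\,\big(a/t+\sqrt\tau N^2a/t^{3/2}\big),\qquad m|_{s=0}\lesssim a^2 .$$

It follows that $\sqrt m\lesssim a(1+N^2(\tau/t)^{3/2})$ on the whole interval. Maximizing over $p$, the same bound holds for $\sqrt\tau M_{k+1}(t)$.

Choose $\tau=\theta t/N$ with $\theta\le1/2$, and take the supremum over $t\le t_*$. We obtain $N\lesssim\sqrt{N/\theta}+\theta N$. For a small absolute $\theta$, this forces $N\lesssim1$. ∎

## C Proof of Lemma 4.3

### C.1 Gradient bounds

If $\Box f=0$, then (B.2) and (B.4) give $\mathcal D\nabla f=-Q\nabla f/4$. Hence

$$\Box|\nabla f|^2\le-\tfrac12|T[\nabla f]|^2\le0.\tag{C.1}$$

For $f=\Phi$ we have $\operatorname{tr}T[\nabla\Phi]=|\nabla\Phi|^2$, so

$$\Box|\nabla\Phi|^2\le-|\nabla\Phi|^4/(2d).\tag{C.2}$$

### C.2 A cutoff function

Choose a smooth periodic $\delta_0$ such that $|\nabla\delta_0|\le1$ in the metric $g(0,\cdot)$, $\delta_0\ge R/3$ on $\mathcal B_{R/2}$, and $\delta_0\le0$ off the translates of $\mathcal B_R$. To construct it, periodize and mollify $0.9\,(R-\operatorname{dist}(0,\cdot))_+$, then subtract a small constant.

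Let $\delta$ be the periodic solution of $\Box\delta=0$ starting from $\delta_0$. By (C.1), $|\nabla\delta|\le1$ at all times. Fix $x_0$ and consider

$$h(t,x)=(x-x_0)\cdot\big(\nabla u(t,x)-\nabla u(0,x_0)\big)+2dt.$$

Then $\Box h=0$, and $h\to\infty$ as $\|x\|\to\infty$, uniformly on bounded time intervals. By Cauchy–Schwarz, $h(0,x)$ is at least the squared $g(0,\cdot)$-length of the segment $[x_0,x]$. So it is at least $(\delta_0(x)-\delta_0(x_0))^2$.

The bounded function $(\delta-\delta_0(x_0))^2$ is a subsolution, so it stays below $h$. Evaluating at $x_0$ gives $|\delta(t,x_0)-\delta_0(x_0)|\le\sqrt{2dt}$. In particular,

$$\delta\ge R/4\quad\text{on }[0,t_1]\times\mathcal B_{R/2}.\tag{C.3}$$

**Lemma C.1.** *Let $w\ge0$ be smooth and periodic, with $\Box w\le-w^2/(2d)$ and $w(0,\cdot)\le w_0$ on $\mathcal B_R$. Then $w\le2d/t$ everywhere, and $w\le w_0+200\,dt/\delta^4$ where $\delta>0$.*

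*Proof.* The first claim follows from the maximum principle. For the second, let $\iota>0$, and set $\psi=w_0+200d(t+\iota)/\delta^4$ and $y=(t+\iota)/\delta^2$. On $\{\delta>0\}$,

$$\Box\psi+\psi^2/(2d)\ge200d\,\delta^{-4}(1-20y+100y^2)\ge0 .$$

Also $\psi\ge w$ at time zero, and $\psi\to\infty$ as $\delta\downarrow0$. At a positive maximum of $w-\psi$ over a bounded time interval we would have

$$0\le\Box(w-\psi)\le(\psi^2-w^2)/(2d)<0.$$

Hence $w\le\psi$. Now let $\iota\to0$. ∎

Taking $w=|T|^2$ and using (B.6) and (C.3) proves the last claim of Lemma 4.3.

### C.3 Derivatives of $\Phi$

Let $w_k=|\nabla^k\Phi|^2$. For $k\le4$, equations (B.2)–(B.4) and Lemmas B.1 and 4.2 give

$$|\mathcal D\nabla^k\Phi|\lesssim\sum_{j=1}^{k+1}t^{(j-k-2)/2}\sqrt{w_j},\qquad2|D\nabla^k\Phi|^2\ge w_{k+1}-Cw_k/t.$$

By (B.5) and Young's inequality,

$$\Box w_k\le-\tfrac12w_{k+1}+C\sum_{j=1}^kt^{j-k-1}w_j .$$

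Fix $t_0\le t_1$ and $x_0\in\mathcal B_{R/2}$. On $[t_0/2,t_0]$, put $s=t-t_0/2$ and

$$W=\sum_{k=1}^4\alpha_ks^{k-1}w_k,\qquad\alpha_1=1,\quad\alpha_{k+1}=\alpha_k/(2k).$$

The terms $-\frac12w_{k+1}$ cancel the derivatives of the powers of $s$. So $\Box W\le CW/t_0$, and $e^{-Cs/t_0}W$ is a subsolution equal to $w_1$ at $s=0$.

Let $z=\delta-\delta(t_0,x_0)$. By (1.1) and (C.2), Lemma C.1 applies to $w_1$ with $w_0=4\epsilon^2$. Where $|z|\le R/8$ we have $\delta\ge R/8$ and use its second bound. Elsewhere we use its first bound. At $s=0$ this gives

$$w_1\lesssim\Psi:=\epsilon^2+\frac{dt_0}{R^4}+\frac{d}{t_0R^4}\big(z^4+12z^2s+12s^2\big).$$

The function $\Psi$ is a supersolution, because

$$\Box(z^4+12z^2s+12s^2)=(12z^2+24s)(1-|\nabla\delta|^2)\ge0.$$

Therefore $W(t_0,x_0)\lesssim\Psi(t_0,x_0)\lesssim\epsilon^2+dt_0/R^4$, as claimed. ∎

## D Proof of Lemma 4.4

By (4.1), $\int_0^1|\nabla^2\Phi|\,dt\lesssim\eta$. So for $x\in\mathcal B_{R/2}$ and $t,t'\in[0,1]$,

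$$g(t,x)\preceq e^{C\eta}g(t',x).\tag{D.1}$$

Integrating $\partial_t\nabla^4u=\nabla^4\Phi$ back from time 1 and using Lemma 4.2 gives, on the same set,

$$\|\nabla^4u\|_*\lesssim1+\eta\,t^{-1/2}\lesssim t^{-1/2}.\tag{D.2}$$

**Following the flow backward.** Let $(Z_s)_{s\le1}$ be a standard Brownian motion with $Z_1=Z$. Put $t=(1-s)/2$ and

$$r(s,x)=u(t,x)-\tfrac12\|x\|^2,\qquad b=r(0,0).$$

Let $r_s$, $p_s$ and $N_s$ be the value, gradient and Hessian of $r(s,\cdot)$ at $Z_s$. By (4.1) and (D.1), $\|p_0\|+\|N_0\|_F\lesssim\eta$.

The flow equation reads

$$(\partial_s+\tfrac12\Delta)r=\tfrac12\big(\operatorname{tr}\nabla^2r-\log\det(I+\nabla^2r)\big).$$

Differentiate it and apply Itô's formula. With $g=I+N_s$ and Euclidean contractions,

$$\begin{aligned}
dr_s&=p_s\cdot dZ_s+\tfrac12(\operatorname{tr}N_s-\log\det g)\,ds,\\
dp_s&=N_s\,dZ_s+\tfrac12T[I-g^{-1}]\,ds,\\
dN_s&=T[dZ_s]+\tfrac12\big(\nabla^4u[I-g^{-1}]+\tilde Q\big)\,ds,
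\end{aligned}$$

where $\tilde Q_{ij}=\operatorname{tr}(g^{-1}T_ig^{-1}T_j)$.

Let $\sigma$ be the minimum of 1 and the first time that one of the following holds:

$$\|N_s\|_F\ge\tfrac12,\qquad\|p_s\|\ge\tfrac12,\qquad\|Z_s\|\ge R/10,\qquad Z_s\notin\mathcal B_{R/4}.\tag{D.3}$$

Up to time $\sigma$, Euclidean norms and $g$-norms are comparable. Moreover, $\|I-g^{-1}\|_F\lesssim\|N_s\|_F$ and $\|\tilde Q\|_F\lesssim|T|^2$.

Let $\nu(s)^2=\mathbb E\|N_{s\wedge\sigma}\|_F^2$. Itô's isometry, (4.1) and (D.2) give

$$\nu(s)\lesssim\eta+\int_0^s(1-s')^{-1/2}\nu(s')\,ds'.$$

By Grönwall's inequality, $\nu\lesssim\eta$ on $[0,1]$. The equations for $p$ and $r$ then give, in turn,

$$\sup_s\mathbb E\|p_{s\wedge\sigma}\|^2\lesssim\eta^2,\qquad\mathbb E|r_\sigma-b|\lesssim\eta.\tag{D.4}$$

**Early stopping is unlikely.** The last condition in (D.3) never holds at time $\sigma$. Indeed, at $x=Z_\sigma$ we have $\|\nabla V(x)-x\|\le\|p_\sigma\|+C\eta\le1$, by (4.1) and (D.1). Since $R^2\ge1/\eta$ is large, Cauchy–Schwarz along the segment $[0,x]$ gives

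$$\operatorname{dist}(0,x)^2\le x\cdot\nabla V(x)\le\|x\|(\|x\|+1)<(R/4)^2 .$$

Let $\mathcal E$ be the event that none of the conditions (D.3) holds at time $\sigma$. By Markov's inequality,

$$\mathbb P(\mathcal E^c)\lesssim\eta^2+d/R^2\lesssim\eta.$$

On $\mathcal E$ we have $\sigma=1$ and $r_\sigma-b=\rho(Z)$. Together with (D.4), this proves the bound on $\rho$.

**The Legendre transform.** Work on $\mathcal E$ and write $z=Z$. Then $\frac14I\preceq g(1,z)\preceq2I$ by (D.1). By Lemma 4.2, $u(1,\cdot)$ is standard self-concordant. Hence [Nesterov and Nemirovskii, 1994, Theorem 2.1.1], whenever $\varrho=\|g(1,z)^{1/2}(x-z)\|<1$,

$$(1-\varrho)^2g(1,z)\preceq g(1,x)\preceq(1-\varrho)^{-2}g(1,z).$$

So $g(1,\cdot)\asymp I$ on the Euclidean ball $U$ of radius $1/4$ about $z$.

Along a radius of $U$, (D.1) gives $\nabla^2V\asymp I$ as long as we remain in $\mathcal B_{R/2}$. That part of the radius has Hessian length $O(1)<R/4$ and starts in $\mathcal B_{R/4}$, so it cannot reach the boundary of $\mathcal B_{R/2}$. Thus $\nabla^2V\succeq c_1I$ on all of $U$, for an absolute $c_1>0$.

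The convex function $x\mapsto V(x)-z\cdot x$ has gradient $p_1$ at $z$. If $\|p_1\|\le c_1/10$, its values on $\partial U$ exceed its value at $z$. Its global minimum then lies in $U$, and

$$0\le V(z)+V^*(z)-\|z\|^2\le\|p_1\|^2/(2c_1).$$

The middle expression equals $\rho(z)+\tilde\rho(z)$. So, whatever the size of $p_1$, we have $1\wedge|\rho(Z)+\tilde\rho(Z)|\lesssim\|p_1\|^2$ on $\mathcal E$. Together with (D.4) and the bound on $\rho$, this proves the bound on $\tilde\rho$. ∎

## References

[Artstein-Avidan et al., 2004] Artstein-Avidan, S., Klartag, B., and Milman, V. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51:33–48.

[Baues and Cortés, 2001] Baues, O. and Cortés, V. Realisation of special Kähler manifolds as parabolic spheres. *Proc. Amer. Math. Soc.*, 129:2403–2407.

[Calabi, 1958] Calabi, E. Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens. *Michigan Math. J.*, 5:105–126.

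[Calabi, 1972] Calabi, E. Complete affine hyperspheres I. *Symposia Mathematica*, 10:19–38.

[Cao, 1985] Cao, H.-D. Deformation of Kähler metrics to Kähler–Einstein metrics on compact Kähler manifolds. *Invent. Math.*, 81:359–372.

[Cheng and Yau, 1982] Cheng, S.-Y. and Yau, S.-T. The real Monge–Ampère equation and affine flat structures. In *Proceedings of the 1980 Beijing Symposium on Differential Geometry and Differential Equations*.

[Hildebrand, 2014] Hildebrand, R. Canonical barriers on convex cones. *Math. Oper. Res.*, 39:841–850.

[Jian and Wang, 2007] Jian, H.-Y. and Wang, X.-J. Continuity estimates for the Monge–Ampère equation. *SIAM J. Math. Anal.*, 39:608–626.

[Kasprzak et al., 2022] Kasprzak, M. J., Giordano, R., and Broderick, T. How good is your Gaussian approximation of the posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

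[Katsevich, 2023a] Katsevich, A. Tight dimension dependence of the Laplace approximation. arXiv:2305.17604.

[Katsevich, 2023b] Katsevich, A. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

[Katsevich, 2023c] Katsevich, A. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[Katsevich and Katsevich, 2026] Katsevich, A. and Katsevich, A. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[Katsevich and Spokoiny, 2025] Katsevich, A. and Spokoiny, V. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

[Kolesnikov, 2012] Kolesnikov, A. V. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. arXiv:1201.2342.

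[Nesterov and Nemirovskii, 1994] Nesterov, Y. and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

[Puechmorel and Tô, 2020] Puechmorel, S. and Tô, T. D. Convergence of the Hesse–Koszul flow on compact Hessian manifolds. arXiv:2001.02940.

[Shi, 1989] Shi, W.-X. Deforming the metric on complete Riemannian manifolds. *J. Differential Geom.*, 30:223–301.
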